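# The Confidence Level of the Falsification Adaptive Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** How often does the falsification adaptive set of Masten and Poirier (2021) contain the true causal effect when every instrument may be invalid? We study a linear model with $K$ endogenous variables and $L$ instruments, any $K$ of which satisfy the rank condition. Suppose the exclusion violations are independent centered normals, conditional on unknown and unrestricted scales. We show that the falsification adaptive set for each coefficient covers the truth with probability at least $1-2^{-(L-K)}$, and that this constant is the best possible for every $K$ and $L$. Thus five overidentifying restrictions make the set a 95% confidence interval, however many endogenous variables there are. The proof combines the Cauchy–Binet formula with the Brascamp–Lieb inequality, and it extends to any first stage of rank $K$. With one to four overidentifying restrictions, widening the set by an explicit factor gives 95% coverage. When the violations are only sign symmetric, we prove the same sharp bound for $K\le4$ and weaker exponential bounds for all $K$.

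**JEL classification:** C12; C18; C26; C52

**Keywords:** Instrumental Variables, Falsification, Misspecification, Coverage

## 1 Introduction

When an overidentified instrumental variable model is refuted, Masten and Poirier (2021) recommend reporting the *falsification adaptive set* (FAS). This set collects the parameter values obtained by weakening the exclusion restrictions no more than the data require. For a single coefficient in the linear model, it runs from the smallest to the largest just-identified 2SLS estimand.

The true violations need not be minimal, so the FAS can miss the truth. Existing guarantees that it does not are deterministic. They require valid instruments, or biases known to have opposite signs (Apfel and Windmeijer 2026). In this paper we ask how *likely* a miss is when all instruments may be invalid, but the researcher has no reason to expect violations in any particular direction.

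With one endogenous variable the answer is easy. The FAS misses when all $L$ estimands err on the same side, which has probability $2^{1-L}$ if their signs are independent fair coins. With $K$ endogenous variables there are $\binom LK$ estimands. They share instruments, so their errors are dependent. The dependence is governed by the first stage and by the unknown sizes of the violations. Only $\lfloor L/K\rfloor$ of the estimands can be built from disjoint instruments.

Our main result shows that they are nonetheless worth $L-K+1$ independent estimands. Suppose any $K$ instruments satisfy the rank condition, and the violations are independent centered normals given their scales. Then, for every linear functional $\alpha'\beta$ of the coefficients,
$$
\mathbb P(\alpha'\beta\text{ lies in its FAS})\ \ge\ 1-2^{-(L-K)}.
$$
That is, *each overidentifying restriction halves the worst case probability of a miss.* The researcher does not need to know, bound, or estimate the scales. The constant cannot be improved. For a general first stage, $L-K+1$ is replaced by the smallest number of instruments whose loss destroys identification of $\alpha'\beta$.

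This guarantee is not inherited from the FAS for the whole vector $\beta$. With $K=10$, $L=15$, and nonzero violations, that set contains $\beta$ with probability 9%. Yet each of its projections contains the corresponding coefficient with probability above 96%.

Section 2 describes the model. Section 3 gives the main result. It also treats arbitrarily invalid instruments, models with few overidentifying restrictions, correlated violations, and estimation. Section 4 drops normality. There we obtain the sharp constant for $K\le 4$, but in general only weaker bounds for $K\ge5$. Section 5 revisits two applications. We review the literature in appendix A and give proofs in appendices B–D.

## 2 The Linear Model with Random Exclusion Violations

### 2.1 Model and the Falsification Adaptive Set

Let
$$Y=X'\beta+Z'\gamma+U,$$
where $X$ is a $K$-vector of endogenous variables and $Z$ is an $L$-vector of instruments. We maintain that $\operatorname{cov}(Z,U)=0$ and that $\operatorname{var}(Z)$ is invertible. Define the reduced form $\psi=\operatorname{var}(Z)^{-1}\operatorname{cov}(Z,Y)$ and the first stage $\Pi=\operatorname{var}(Z)^{-1}\operatorname{cov}(Z,X)$, with rows $\pi_\ell'$. Then
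$$\psi=\Pi\beta+\gamma.$$
The baseline model sets $\gamma=0$. We use two relevance conditions.

**Assumption A1** (Relevance). $\Pi$ has rank $K$.

**Assumption A1′** (General position). $L\ge K$, and any $K$ rows of $\Pi$ are linearly independent.

The relaxed model $|\gamma_\ell|\le\delta_\ell$ is not falsified when some $b$ satisfies $\delta(b)\le\delta$, where $\delta_\ell(b)=|\psi_\ell-\pi_\ell'b|$. The falsification frontier consists of the componentwise minimal such $\delta$. The union of the identified sets along the frontier is therefore
$$\mathrm{FAS}=\{b\in\mathbb R^K:\text{no }\tilde b\text{ has }\delta(\tilde b)\le\delta(b)\text{ and }\delta(\tilde b)\ne\delta(b)\}.$$

Fix a nonzero $\alpha\in\mathbb R^K$. The parameter of interest is $\theta=\alpha'\beta$, and its falsification adaptive set is $\mathrm{FAS}_\alpha=\{\alpha'b:b\in\mathrm{FAS}\}$.

For $B\subseteq\{1,\dots,L\}$, a subscript $B$ on $\Pi$ or $\psi$ selects the rows in $B$. Let $\mathcal J$ be the collection of $K$-element sets $B$ with $\Pi_B$ invertible. For $B\in\mathcal J$, the vector $\beta_B=\Pi_B^{-1}\psi_B$ is the 2SLS estimand that excludes the instruments in $B$ and controls for the rest. Let $\theta_B=\alpha'\beta_B$.

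**Lemma 1.** Suppose A1 holds. Then $\mathrm{FAS}_\alpha=[\underline\theta,\overline\theta]$, where $\underline\theta=\min_{B\in\mathcal J}\theta_B$ and $\overline\theta=\max_{B\in\mathcal J}\theta_B$.

This is corollary 4 of Masten and Poirier (2021), who use a stronger relevance condition. We include a short proof.

Let $\lambda_B\in\mathbb R^L$ be the unique solution of $\Pi'\lambda=\alpha$ that vanishes outside $B$. Then
$$\theta_B-\theta=\lambda_B'\gamma. \tag{1}$$
Hence $\mathrm{FAS}_\alpha$ misses $\theta$ exactly when the numbers $\lambda_B'\gamma$ are all positive or all negative.

### 2.2 Assumptions on the Violations

No informative set covers $\theta$ for every fixed $\gamma$, since $(\beta,\gamma)$ and $(\beta+v,\gamma-\Pi v)$ give the same $\psi$. We therefore hold $(\Pi,\beta)$ fixed and treat $\gamma$ as random. Its law can represent a prior, or variation across studies. Our probabilities average over $\gamma$. They are not conditional on the observed $\psi$.

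**Assumption B1** (Normal mixture). There is a random vector $\sigma\in[0,\infty)^L$ such that $\gamma\mid\sigma\sim\mathcal N(0,\operatorname{diag}(\sigma_1^2,\dots,\sigma_L^2))$.

The scales may be unequal, dependent on each other, related to $\Pi$, and equal to zero. Thus B1 includes independent centered Student, Cauchy, Laplace, and normal spike-and-slab violations. Its main substantive content is that the directions of the violations are unrelated to each other and to the first stage. The following weaker assumption retains only that content.

**Assumption B1′** (Sign symmetry). Changing the sign of any component of $\gamma$ leaves its joint distribution unchanged.

### 2.3 Coverage of the Whole Vector

As a benchmark, the coverage of the full FAS follows from a classical count (Wendel 1962).

**Proposition 1.** Suppose A1′ and B1′ hold. Suppose $\gamma_\ell\neq0$ almost surely for all $\ell$. Then
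$$\mathbb P(\beta\in\mathrm{FAS})=2^{1-L}\sum_{j=K}^{L-1}\binom{L-1}{j}.$$

Thus it takes $2K$ instruments to cover $\beta$ half of the time. With one overidentifying restriction the coverage is $2^{-K}$.

## 3 Coverage of a Single Coefficient

### 3.1 The Main Result

**Definition 1.** The *redundancy* $h$ of $\theta$ is the smallest number of rows of $\Pi$ whose deletion leaves $\alpha$ outside the span of the remaining rows.

That is, $h$ is the number of exclusion restrictions we must drop to lose point identification of $\theta$. Keeping only the rows in $B\setminus\{\ell\}$, where $\lambda_{B,\ell}\neq0$, shows that $h\le L-K+1$. Under A1′ any $K$ rows span $\mathbb R^K$, so $h=L-K+1$.

**Theorem 1.** Suppose A1 and B1 hold. Then:

1. $\mathbb P(\theta<\underline\theta)=\mathbb P(\theta>\overline\theta)\le2^{-h}$.

2. If A1′ also holds, then
$$\mathbb P(\theta\in\mathrm{FAS}_\alpha)\ge1-2^{-(L-K)}. \tag{2}$$

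3. For every $L\ge K\ge1$ there are an $\alpha$ and a $\Pi$ satisfying A1′ such that the infimum of the coverage probability over nonrandom positive scales equals $1-2^{-(L-K)}$.

The proof has two steps. First, standardize $\gamma$ and let $v_B=\lambda_B/\|\lambda_B\|$. Using squared determinants of the first stage, we construct weights $c_B>0$ with
$$\sum_{B\in\mathcal J}c_Bv_Bv_B'\preceq I\qquad\text{and}\qquad\sum_{B\in\mathcal J}c_B\ge h.$$
A collection of $h$ orthonormal vectors would satisfy these conditions with unit weights. Second, the Brascamp–Lieb inequality shows that the same conditions bound the probability that all $v_B'\gamma$ are positive by $\prod_B(1/2)^{c_B}$. The weights depend on the unknown scales, but the lower bound on their sum does not.

Table 1 compares theorem 1 with two elementary guarantees, which need only sign symmetry. One projects the FAS for $\beta$ and uses proposition 1. The other keeps only $\lfloor L/K\rfloor$ estimands built from disjoint instruments.

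**Table 1.** Number of instruments needed to guarantee 95% coverage under A1′ and B1.

| $K$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Disjoint instruments | 6 | 12 | 18 | 30 | 60 |
| Proposition 1 | 6 | 9 | 12 | 17 | 29 |
| Theorem 1 | 6 | 7 | 8 | 10 | 15 |

By part 3 of the theorem, no entry in the last row can be lowered.

The guarantee survives the presence of further instruments about which nothing is assumed.

**Corollary 1.** Suppose A1′ holds. Suppose B1 holds for some fixed subvector of $\gamma$ with $L_0\ge K$ components, while the other components are unrestricted. Then $\mathbb P(\theta\in\mathrm{FAS}_\alpha)\ge1-2^{-(L_0-K)}$.

The researcher does not need to know which instruments these are.

### 3.2 Few Overidentifying Restrictions

Many applications have fewer than five overidentifying restrictions. In that case we can widen the FAS. Let $\theta_{\rm mid}$ denote its midpoint and $\rho$ half of its length. Let $t_{d,p}$ be the $p$th quantile of Student's distribution with $d$ degrees of freedom.

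**Theorem 2.** Suppose A1′ and B1 hold. Suppose $L>K$. For $a\in(0,1)$, let
$$\tau=\sqrt{1+\frac{t_{L-K,\,1-a/2}^2}{L-K}}.$$
Then $\mathbb P(|\theta-\theta_{\rm mid}|\le\tau\rho)\ge1-a$.

**Table 2.** Guaranteed coverage of the FAS, and a widening factor sufficient for 95% coverage. The last column uses theorem 1.

| $L-K$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| Coverage | 50% | 75% | 87.5% | 93.75% | 96.875% |
| Widening factor | 12.75 | 3.21 | 2.10 | 1.72 | 1 |

The first factor is large, but almost none of it is slack. With $K=1$, $\Pi=(1,1)'$, and equal positive scales, $(\theta_{\rm mid}-\theta)/\rho$ is standard Cauchy. A factor above 12.70 is then necessary. We do not claim that the factors for $2\le L-K\le4$ are optimal.

### 3.3 Correlated Violations and Estimation

Correlation among the violations reduces the exponent in our bound by a condition number.

**Proposition 2.** Suppose A1 holds. Suppose $\gamma\sim\mathcal N(0,\Sigma)$, where $D\preceq\Sigma\preceq\kappa D$ for some positive definite diagonal matrix $D$. Then $\mathbb P(\theta<\underline\theta)=\mathbb P(\theta>\overline\theta)\le2^{-h/\kappa}$.

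This result also accommodates sampling error. Let $\widehat{\mathrm{FAS}}_\alpha$ be the range of the just-identified estimates computed from estimators $(\hat\psi,\hat\Pi)$.

**Corollary 2.** Suppose A1′ holds. Suppose $\hat\Pi\to_p\Pi$ and $r_n(\hat\psi-\hat\Pi\beta)\to_d\mathcal N(0,\Sigma)$ for some $r_n>0$, with $\Sigma$ as in proposition 2. Then
$$\limsup_{n\to\infty}\mathbb P(\theta\notin\widehat{\mathrm{FAS}}_\alpha)\le2^{1-(L-K+1)/\kappa}.$$

For independent normal violations with fixed positive scales and consistent estimators, $r_n=1$ and $\kappa=1$. For normal violations of order $n^{-1/2}$ that are independent of the sampling error, $r_n=\sqrt n$ and $\Sigma$ includes the sampling variance. The corollary does not cover weak instruments.

## 4 Violations That Are Only Sign Symmetric

We next consider how much of theorem 1 depends on normality.

**Theorem 3.** Suppose A1 and B1′ hold. Then:

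1. $\mathbb P(\theta\notin\mathrm{FAS}_\alpha)\le2e^{-h/8}$. If $h\ge2$, this probability is also at most $1/2$.

2. If A1′ holds, then $\mathbb P(\theta\notin\mathrm{FAS}_\alpha)\le K^{K-1}2^{1-L}$.

3. If A1′ holds, and either $K\le4$ or $L=K+1$, then the sharp bound (2) holds.

Thus two features of theorem 1 hold without normality. The probability of a miss decays exponentially in $h$, uniformly in $K$. And under A1′, for fixed $K$, it is at most a constant times $2^{-L}$. In contrast, the probability of a miss in proposition 1 has order $L^{K-1}2^{-L}$. We do not know whether (2) holds under B1′ when $K\ge5$ and $L\ge K+2$.

**Remark 1.** Independent violations with fair signs are not enough for (2). Let $K=2$, $\pi_\ell=(1,\ell)'$, and $\alpha=(0,1)'$. Then $\theta<\underline\theta$ exactly when $\gamma_1<\dots<\gamma_L$. Let $\gamma_\ell$ independently equal $\ell$ or $\ell-L-1$, each with probability $1/2$. The sequence increases whenever its negative terms come first. This has probability $(L+1)2^{-L}$, which exceeds $2^{2-L}$ for $L\ge4$. Hence (2), unlike proposition 1, cannot be derived from the signs of $\gamma$ alone.

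## 5 Empirical Illustrations

We use the estimates in tables 2 and 5 of Masten and Poirier (2021). We treat them as population values, so the following numbers ignore sampling error. We maintain B1 with positive scales.

In the study of roads and trade by Duranton, Morrow, and Turner, the just-identified estimates in the longest baseline specification are 0.18, 0.42, and 3.65. Masten and Poirier set aside the last one because its instrument is weak, and report $[0.18,0.42]$. An interval formed this way from two instruments has coverage 50%. Theorem 2 widens it to the 95% interval $[-1.23,1.83]$.

In the study of institutions by Acemoglu, Johnson, and Robinson, each reported FAS also uses two instruments. The first is $[0.81,0.99]$, which widens to $[-0.25,2.05]$.

In both cases the FAS lies above zero while the widened interval does not. Agreement between two possibly invalid instruments is limited evidence about the sign of an effect.

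## 6 Conclusion

### Summary

Under general position and normal mixture violations, the falsification adaptive set for a coefficient is a confidence interval with level $1-2^{-(L-K)}$. This level depends only on the number of overidentifying restrictions. Researchers who find these assumptions plausible can report it alongside the set, and can use theorem 2 when it is too low.

### Future Research

The main open question is whether sign symmetry implies (2) for all $K$. It would also be useful to find the optimal widening factors, and to allow for weak instruments.

## References

Andrews, I., H. Barnhard, and J. Carlson (2026): "True and Pseudo-True Parameters," arXiv:2604.15563.

Apfel, N. and F. Windmeijer (2026): "The Generalized Falsification Adaptive Set for Violations of the Exclusion Restriction and Exogeneity," arXiv:2212.04814.

Ball, K. (1991): "Volume Ratios and a Reverse Isoperimetric Inequality," *Journal of the London Mathematical Society*, 44.

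Ben-Tal, A. and M. Teboulle (1990): "A Geometric Property of the Least Squares Solution of Linear Equations," *Linear Algebra and its Applications*, 139.

Chen, W.-K., N. Dafnis, and G. Paouris (2015): "Improved Hölder and Reverse Hölder Inequalities for Gaussian Random Vectors," *Advances in Mathematics*, 280; arXiv:1306.2410.

Conley, T., C. Hansen, and P. Rossi (2012): "Plausibly Exogenous," *Review of Economics and Statistics*, 94.

Dereziński, M. and M. Warmuth (2017): "Unbiased Estimates for Linear Regression via Volume Sampling," arXiv:1705.06908.

Gilstein, C. Z. and E. Leamer (1983): "The Set of Weighted Regression Estimates," *Journal of the American Statistical Association*, 78.

Harris, T. (1960): "A Lower Bound for the Critical Probability in a Certain Percolation Process," *Proceedings of the Cambridge Philosophical Society*, 56.

Hartigan, J. (1969): "Using Subsample Values as Typical Values," *Journal of the American Statistical Association*, 64.

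Kline, P. (2026): "Repairing Locally Misspecified GMM: An Empirical Bayes Approach," arXiv:2608.23925.

Kolesár, M., R. Chetty, J. Friedman, E. Glaeser, and G. Imbens (2015): "Identification and Inference with Many Invalid Instruments," *Journal of Business & Economic Statistics*, 33.

Kuchibhotla, A., S. Balakrishnan, and L. Wasserman (2024): "The HulC: Confidence Regions from Convex Hulls," *Journal of the Royal Statistical Society, Series B*, 86.

Linial, N. and I. Novik (2006): "How Neighborly Can a Centrally Symmetric Polytope Be?" *Discrete & Computational Geometry*, 36.

Marton, K. (1996): "A Measure Concentration Inequality for Contracting Markov Chains," *Geometric and Functional Analysis*, 6.

Masten, M. and A. Poirier (2021): "Salvaging Falsified Instrumental Variable Models," *Econometrica*, 89. Our numbering follows the longer version, arXiv:1812.11598.

Mei, Z., Q. Fan, and Z. Guo (2026): "Identification and Robust Inference for Multiple Treatments with Possibly Invalid Instruments," arXiv:2607.21481.

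Pötscher, B. and D. Preinerstorfer (2025): "Valid Heteroskedasticity Robust Testing," *Econometric Theory*, 41.

Rockafellar, R. T. (1969): "The Elementary Vectors of a Subspace of $R^N$," in *Combinatorial Mathematics and its Applications*, University of North Carolina Press.

Rousseeuw, P. and M. Hubert (1999): "Regression Depth," *Journal of the American Statistical Association*, 94.

Talagrand, M. (1995): "Concentration of Measure and Isoperimetric Inequalities in Product Spaces," *Publications Mathématiques de l'IHÉS*, 81.

Wendel, J. (1962): "A Problem in Geometric Probability," *Mathematica Scandinavica*, 11.

Wu, C. F. J. (1986): "Jackknife, Bootstrap and Other Resampling Methods in Regression Analysis," *Annals of Statistics*, 14.

## A Related Literature

### The Falsification Adaptive Set

Masten and Poirier (2021, appendix D) argue informally that a prior concentrated near $\gamma=0$ will tend to give the FAS substantial posterior mass. They do not bound this mass. Our results bound its prior expectation, and show that the answer is very different for a coefficient and for the whole vector. For $K=1$, Apfel and Windmeijer (2026) observe that the FAS contains $\beta$ when zero lies in the range of the ratios $\gamma_\ell/\pi_\ell$, as it does if one relevant instrument is valid. We are not aware of earlier bounds on the coverage probability of $\mathrm{FAS}_\alpha$ for $K>1$ beyond what follows from the two elementary arguments in table 1.

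### Inference with Invalid Instruments

Conley, Hansen, and Rossi (2012) consider a specified prior for $\gamma$. Kolesár et al. (2015) and Kline (2026) use orthogonality or exchangeability of the violations, with a growing number of instruments. Mei, Fan, and Guo (2026) allow several treatments but require sufficiently many exactly valid instruments.

The closest paper is Andrews, Barnhard, and Carlson (2026), whose population notion of coverage we use. They obtain intervals with width proportional to the square root of a population $J$-statistic. These are valid when the violations are rotation invariant with respect to a given weighting matrix. For independent normal violations, this requires knowing the relative scales, which we do not. Our proof of theorem 2 shows that the widened FAS contains the $t$-interval of this kind for every diagonal weighting matrix at once.

### Ranges of Estimates and Subset Regressions

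Using a range of estimates as a confidence interval is an old idea. See Hartigan (1969) and Kuchibhotla, Balakrishnan, and Wasserman (2024). The method in the latter paper uses independent estimates and gives the first row of table 1. The count behind the second row also appears in the theory of regression depth (Rousseeuw and Hubert 1999). For regression with heteroskedastic normal errors, Pötscher and Preinerstorfer (2025) obtain valid tests from critical values that are computed for each design. Our constants are explicit, and theorem 1 concerns the FAS itself.

The geometry behind lemma 1 is that of weighted least squares (Gilstein and Leamer 1983, Ben-Tal and Teboulle 1990). Determinant-weighted identities like the one in lemma 2 below appear in Wu (1986) and Dereziński and Warmuth (2017). The idea of bounding the measure of a cone by the Brascamp–Lieb inequality is due to Ball (1991). Our contribution in theorem 1 is to connect these two tools, and to show that the resulting exponent is at least the redundancy, whatever the scales.

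## B Proofs for section 2

**Proof of lemma 1.** Each $\beta_B$ is in the FAS, since $\delta(b)\le\delta(\beta_B)$ forces $\Pi_Bb=\psi_B$. For $w\in(0,\infty)^L$, the minimizer $b(w)$ of $\sum_\ell w_\ell\delta_\ell(b)^2$ is also in the FAS. It is continuous in $w$. It converges to $\beta_B$ when the weights on $B$ are fixed and the others tend to zero. So the values $\alpha'b(w)$ form an interval whose closure contains $\underline\theta$ and $\overline\theta$. Hence $[\underline\theta,\overline\theta]\subseteq\mathrm{FAS}_\alpha$.

Conversely, let $b\in\mathrm{FAS}$ and $e=\psi-\Pi b$. Let $R$ be the polyhedron of points $\tilde b$ with $\psi_\ell-\pi_\ell'\tilde b=0$ when $e_\ell=0$, and $e_\ell(\psi_\ell-\pi_\ell'\tilde b)\ge0$ otherwise. Suppose $R$ is unbounded. Then some $v\ne0$ has $\pi_\ell'v=0$ when $e_\ell=0$, and $e_\ell\pi_\ell'v\le0$ otherwise. For small $\varepsilon>0$ we get $\delta(b-\varepsilon v)\le\delta(b)$, with a strict inequality somewhere because $\Pi v\ne0$. This contradicts $b\in\mathrm{FAS}$. So $R$ is bounded, and $b$ is a convex combination of its vertices. Each vertex is some $\beta_B$. ∎

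**Proof of proposition 1.** We have $\delta_\ell(\beta+v)=|\gamma_\ell-\pi_\ell'v|$. Thus $\beta\notin\mathrm{FAS}$ if and only if some $v\neq0$ has $\gamma_\ell\pi_\ell'v\ge0$ for all $\ell$. By A1′, the rows with $\pi_\ell'v=0$ are linearly independent, so we can perturb $v$ to make every inequality strict. Hence a miss occurs exactly when the sign vector of $\gamma$ labels a region cut out by the hyperplanes $\{v:\pi_\ell'v=0\}$. There are $2\sum_{j<K}\binom{L-1}{j}$ regions (Wendel 1962). By B1′, each sign vector has probability $2^{-L}$. ∎

## C Proofs for section 3

We use two normalizations. Neither changes $\mathcal J$, $h$, or the errors (1).

1. For invertible $T$, replacing $(\Pi,\alpha)$ by $(\Pi T,T'\alpha)$ leaves each $\lambda_B$ unchanged. So we take $\alpha=(0,\dots,0,1)'$.

2. For a positive definite diagonal $D$, we may replace $(\Pi,\gamma)$ by $(D^{-1/2}\Pi,D^{-1/2}\gamma)$. This replaces $\lambda_B$ by $D^{1/2}\lambda_B$.

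Write $\Pi=[G\ \ p]$, where $p$ is the last column. Let $P$ be the orthogonal projection onto $\ker G'$. For $B\in\mathcal J$, define
$$\omega_B=\frac{\det(\Pi_B)^2}{\det(G'G)}>0.$$
The determinant of an empty matrix is one.

**Lemma 2.** Suppose A1 holds. Let $M=\sum_{B\in\mathcal J}\omega_B\lambda_B\lambda_B'$. Then $M\preceq P\preceq I$ and $\operatorname{tr}M\ge h$. If A1′ holds, then $M=P$.

**Proof of lemma 2.** *Step 1.* Let $x\in\mathbb R^L$ and $B\in\mathcal J$. The number $\lambda_B'x$ is the last component of $\Pi_B^{-1}x_B$. By Cramer's rule,
$$\lambda_B'x=\frac{\det[G_B\ \ x_B]}{\det\Pi_B}. \tag{3}$$
Therefore
$$
x'Mx=\sum_{B\in\mathcal J}\frac{\det[G_B\ \ x_B]^2}{\det(G'G)}
\le\sum_{|B|=K}\frac{\det[G_B\ \ x_B]^2}{\det(G'G)}
=\frac{\det\big([G\ \ x]'[G\ \ x]\big)}{\det(G'G)}=x'Px.
$$
The last two equalities are the Cauchy–Binet and Schur complement formulas. Under A1′ every $K$-element set belongs to $\mathcal J$, so the inequality is an equality.

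*Step 2.* By (3), $\omega_B\lambda_{B,\ell}^2=\det(G_{B\setminus\{\ell\}})^2/\det(G'G)$ for $\ell\in B$. Summing over $B$ and $\ell$ gives
$$\operatorname{tr}M=\sum_{|A|=K-1}\frac{\det(G_A)^2}{\det(G'G)}\,k(A),\qquad k(A)=\#\{\ell\notin A:A\cup\{\ell\}\in\mathcal J\}.$$
The weights on $k(A)$ sum to one, again by Cauchy–Binet. So it suffices to show that $k(A)\ge h$ whenever $\det G_A\ne0$.

Fix such an $A$. The vectors $\pi_\ell$, $\ell\in A$, span a hyperplane $H$. No nontrivial combination of them has its first $K-1$ components equal to zero, so $\alpha\notin H$. The number $k(A)$ counts the rows of $\Pi$ outside $H$. Deleting those rows leaves a collection whose span is $H$. Hence $k(A)\ge h$ by definition 1. ∎

We use the following Gaussian form of the Brascamp–Lieb inequality. It is theorem 1(i) of Chen, Dafnis, and Paouris (2015), applied to indicator functions with exponents $1/c_i$. Their equation (3.3) shows that their matrix condition is equivalent to the one stated here.

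**Lemma 3.** Let $N\sim\mathcal N(0,I_L)$. Let $v_1,\dots,v_m$ be unit vectors, and let $c_1,\dots,c_m>0$ satisfy $\sum_ic_iv_iv_i'\preceq I$. Then for any Borel sets $E_i\subseteq\mathbb R$,
$$\mathbb P(v_i'N\in E_i\text{ for all }i)\le\prod_i\mathbb P(v_i'N\in E_i)^{c_i}.$$

**Proof of proposition 2.** The two probabilities are equal because $\gamma$ and $-\gamma$ have the same law. By the second normalization, assume $I\preceq\Sigma\preceq\kappa I$. Write $\gamma=\Sigma^{1/2}N$, and define
$$v_B=\frac{\Sigma^{1/2}\lambda_B}{\|\Sigma^{1/2}\lambda_B\|},\qquad c_B=\frac{\omega_B\,\lambda_B'\Sigma\lambda_B}{\kappa}.$$
By lemma 2,
$$\sum_Bc_Bv_Bv_B'=\frac{\Sigma^{1/2}M\Sigma^{1/2}}\kappa\preceq\frac\Sigma\kappa\preceq I
\qquad\text{and}\qquad
\sum_Bc_B\ge\frac{\operatorname{tr}M}\kappa\ge\frac h\kappa.$$
By (1), $\theta<\underline\theta$ if and only if $v_B'N>0$ for all $B\in\mathcal J$. Lemma 3 bounds this probability by $\prod_B2^{-c_B}\le2^{-h/\kappa}$. ∎

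**Proof of theorem 1.** *Parts 1 and 2.* Condition on $\sigma$. If all scales are positive, apply proposition 2 with $\kappa=1$. Otherwise write $\gamma_\ell=\sigma_\ell N_\ell$, and apply it to the vector with components $(\sigma_\ell+\varepsilon)N_\ell$. The set $\{x:\lambda_B'x>0\text{ for all }B\}$ is open, so Fatou's lemma preserves the bound as $\varepsilon\downarrow0$. Averaging over $\sigma$ gives part 1. Part 2 follows from lemma 1 and $h=L-K+1$.

*Part 3.* Let $\pi_\ell=(\ell,\ell^2,\dots,\ell^K)'$ and $\alpha=(0,\dots,0,1)'$. A1′ holds by the Vandermonde formula. By Lagrange interpolation,
$$\lambda_{B,\ell}=\frac1{\ell\prod_{j\in B\setminus\{\ell\}}(\ell-j)}\qquad\text{for }\ell\in B.$$
This is positive at $\ell=\max B$. Let $\gamma_\ell=u^\ell N_\ell$. As $u\to\infty$, the sign of $\lambda_B'\gamma$ converges almost surely to the sign of $N_{\max B}$. The index $\max B$ takes exactly the values $K,\dots,L$. By bounded convergence, the probability of a miss tends to the probability that $N_K,\dots,N_L$ share a sign. This equals $2^{-(L-K)}$. ∎

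**Proof of corollary 1.** Apply theorem 1 to the corresponding $L_0$ rows of $\psi=\Pi\beta+\gamma$. Each estimand of this subsystem is an estimand $\theta_B$ of the full system. So the range of these estimands is contained in $\mathrm{FAS}_\alpha$. ∎

**Proof of theorem 2.** The event $|\theta-\theta_{\rm mid}|>\tau\rho$ is open in $\gamma$. As in the proof of theorem 1, it suffices to consider fixed positive scales. By the second normalization, assume $\gamma\sim\mathcal N(0,I)$.

By lemma 2, $\sum_B\omega_B\lambda_B\lambda_B'=P$. Since $\lambda_B'p=1$, it follows that $\sum_B\omega_B\lambda_B=Pp$ and $\sum_B\omega_B=p'Pp$. Let $\nu=1/(p'Pp)$. The weights $w_B=\nu\omega_B$ sum to one. Under these weights, the errors $\lambda_B'\gamma$ have mean and variance
$$\bar e=\nu\,p'P\gamma\qquad\text{and}\qquad\nu\,\gamma'(P-\nu Ppp'P)\gamma\equiv\nu Q.$$
The matrix in parentheses is the orthogonal projection onto $\ker\Pi'$. It has rank $L-K$ and annihilates $Pp$. Hence $\bar e\sim\mathcal N(0,\nu)$ and $Q\sim\chi^2_{L-K}$ are independent. Setting $q=t_{L-K,1-a/2}/\sqrt{L-K}$, we have $|\bar e|\le q\sqrt{\nu Q}$ with probability $1-a$.

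Let $c=\theta_{\rm mid}-\theta$. Every error lies within $\rho$ of $c$, so
$$(\bar e-c)^2+\nu Q=\sum_Bw_B(\lambda_B'\gamma-c)^2\le\rho^2.$$
When $|\bar e|\le q\sqrt{\nu Q}$, the Cauchy–Schwarz inequality gives
$$|c|\le|\bar e-c|+q\sqrt{\nu Q}\le\sqrt{1+q^2}\,\rho=\tau\rho.\qquad∎$$

**Proof of corollary 2.** By A1′, every $\hat\Pi_B$ is invertible with probability approaching one, and $\hat\lambda_B\to_p\lambda_B$. So the variables $r_n(\hat\theta_B-\theta)=\hat\lambda_B'\,r_n(\hat\psi-\hat\Pi\beta)$ converge jointly in distribution to $\lambda_B'\xi$, where $\xi\sim\mathcal N(0,\Sigma)$. None of these limits has an atom at zero. Hence the probability that the variables share a strict sign converges. Proposition 2 bounds its limit. ∎

## D Proofs for section 4

Under B1′, $\gamma$ has the law of $(s_1m_1,\dots,s_Lm_L)$, where $m_\ell=|\gamma_\ell|$ and $s$ is independent of $m$ and uniform on $\{-1,1\}^L$. Condition on $m$. Replacing zero components of $m$ by small positive numbers preserves each of the finitely many strict inequalities that define a miss. So for an upper bound we may take all $m_\ell>0$. By the second normalization we may then take all $m_\ell=1$. Define
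$$S=\{s\in\{-1,1\}^L:\lambda_B's>0\text{ for all }B\in\mathcal J\}.$$
The conditional probability of a miss is at most $2^{1-L}|S|$. It remains to bound $|S|$, and we may assume $S\ne\emptyset$.

The next lemma is a version of the convex distance inequalities of Talagrand (1995) and Marton (1996). We prove it in order to fix the constant.

**Lemma 4.** Let $F\subseteq\{-1,1\}^L$ have density $f=2^{-L}|F|>0$. Let $t$ be uniform on $\{-1,1\}^L$. Then $\mathbb E\operatorname{dist}(t,\operatorname{conv}F)^2\le4\log(1/f)$, where distance is Euclidean.

**Proof of lemma 4.** We use induction on $L$. The case $L=0$ is trivial. Split $F$ by its last coordinate into $F_+,F_-\subseteq\{-1,1\}^{L-1}$, with densities $f(1\pm\eta)$. By symmetry, take $\eta\in[0,1]$. Let $d_\pm$ be the squared distance from the first $L-1$ coordinates of $t$ to $\operatorname{conv}F_\pm$, attained at $y_\pm$. When $\eta=1$, omit the terms involving $F_-$.

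If $t_L=1$, the point $(y_+,1)$ is at squared distance $d_+$ from $t$. If $t_L=-1$, the point $\eta(y_+,1)+(1-\eta)(y_-,-1)$ is at squared distance at most $4\eta^2+\eta d_++(1-\eta)d_-$. Averaging, and then using the induction hypothesis,
$$
\begin{aligned}
\mathbb E\operatorname{dist}(t,\operatorname{conv}F)^2
&\le2\eta^2+\tfrac{1+\eta}2\,\mathbb Ed_++\tfrac{1-\eta}2\,\mathbb Ed_-\\
&\le4\log(1/f)+2\eta^2-2\big[(1+\eta)\log(1+\eta)+(1-\eta)\log(1-\eta)\big].
\end{aligned}
$$
The term in brackets and its derivative vanish at $\eta=0$, and its second derivative is at least 2. So it is at least $\eta^2$. ∎

**Lemma 5.** Suppose A1 holds and $h\ge2$. Then there are $B,C\in\mathcal J$ with $\lambda_{B,\ell}\lambda_{C,\ell}\le0$ for all $\ell$.

**Proof of lemma 5.** Choose $d\in\ker\Pi'$ whose support contains the support of every element of $\ker\Pi'$. If $d_\ell=0$, then all solutions of $\Pi'\lambda=\alpha$ have the same $\ell$th component. This component is zero, because $h\ge2$ implies that some solution does not use row $\ell$.

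Hence, for any solution $\lambda$ and large $u$, the vector $\lambda+ud$ is a solution with the sign pattern of $d$. So $\alpha$ is a nonnegative combination of the vectors $d_\ell\pi_\ell$. By Carathéodory's theorem for cones, it is a nonnegative combination of linearly independent ones. Extend their indices to a set $B\in\mathcal J$. Every nonzero component of $\lambda_B$ then has the sign of $d_\ell$. Repeating the argument with $-d$ gives $C$. ∎

**Proof of theorem 3.** *Part 1.* Let $y\in\operatorname{conv}S$, so that $\lambda_B'y>0$ for all $B$. By lemma 2, for any $t$,
$$\|t-y\|^2\ge\sum_B\omega_B\big(\lambda_B'(t-y)\big)^2\ge\sum_B\omega_B\min\{\lambda_B't,0\}^2.$$
For uniform $t$, the right side has expectation $\operatorname{tr}M/2\ge h/2$. Lemma 4 now gives $2^{-L}|S|\le e^{-h/8}$.

Next suppose $h\ge2$, and take $B,C$ from lemma 5. After reversing some coordinates, the event $\{\lambda_B's>0\}$ is increasing and $\{\lambda_C's>0\}$ is decreasing. Each has probability at most $1/2$. By Harris's (1960) inequality, an increasing and a decreasing event are nonpositively correlated under a product measure. Hence $2^{-L}|S|\le1/4$.

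*Part 2.* Assume A1′ from now on. If $s,t\in S$ differed on all of a $K$-element set $B$, then $\lambda_B's=-\lambda_B't$, which is impossible. Thus
$$\text{any two elements of }S\text{ differ in at most }K-1\text{ coordinates.} \tag{4}$$
This settles $K=1$, so let $K\ge2$.

Let $\Lambda=\ker G'$. A nonzero vector in $\Lambda$ with minimal support has at most $K$ nonzero components, since $G$ has $K-1$ columns. It is therefore supported on some $B\in\mathcal J$. Its image under $\Pi'$ is a multiple of $\alpha$, so it is a multiple of $\lambda_B$. Every vector in a subspace is a sum of minimal-support vectors of that subspace, with no cancellation in any coordinate (Rockafellar 1969).

Let $s,t\in S$ and $z=(s-t)/2$. Since $\lambda_B's$ and $\lambda_B't$ are positive,
$$|\lambda_B'z|\le\lambda_B'(s+t)/2\le\sum_{\ell:z_\ell=0}|\lambda_{B,\ell}|.$$
By the decomposition above, $|\lambda'z|\le\sum_{\ell:z_\ell=0}|\lambda_\ell|$ for all $\lambda\in\Lambda$. Consequently
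$$\|z+\lambda\|_1\ge\|z\|_1+\lambda'z+\sum_{\ell:z_\ell=0}|\lambda_\ell|\ge\|z\|_1.$$

Give the $(K-1)$-dimensional space $\mathbb R^L/\Lambda$ the quotient $\ell_1$ norm. We have shown that the distance between the images of $s/2$ and $t/2$ is the number of coordinates in which $s$ and $t$ differ. For $s\neq t$, this lies between $1$ and $K-1$ by (4).

We finish with a packing argument of the kind used by Linial and Novik (2006). The open balls of radius $1/2$ around these $|S|$ points are disjoint. If $W$ is their union, then $W-W$ lies in the ball of radius $K$. Normalize the unit ball to have volume one. By the Brunn–Minkowski inequality,
$$|S|=2^{K-1}\operatorname{vol}(W)\le\operatorname{vol}(W-W)\le K^{K-1}.$$

*Part 3.* If $L=K+1$, then $h=2$ and part 1 applies. For $K\le4$ we must show that $|S|\le2^{K-1}$. For $K\le2$ this is part 2. So let $K\in\{3,4\}$. Distance now means the number of differing coordinates, and *neighbors* are sign vectors at distance one.

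*Step 1: $S$ does not contain $K+1$ neighbors of a single sign vector.* Suppose it contains the vectors obtained from $c$ by reversing one coordinate in a set $E$, where $|E|=K+1$. The rows in $E$ have redundancy 2. Applying lemma 5 to them gives sets $B,C\subset E$.

Let $x_\ell=c_\ell\lambda_{B,\ell}$ for $\ell\in E$. Our supposition implies that
$$\sum_{\ell\in E}x_\ell>2\max_{\ell\in E}x_\ell.$$
The maximum is nonnegative, because $\lambda_B$ vanishes at one index in $E$. So at least three of the numbers $c_\ell\lambda_{B,\ell}$ are positive. The same holds for the numbers $c_\ell\lambda_{C,\ell}$. By lemma 5, no index is positive in both lists. Hence $K+1\ge6$, a contradiction.

*Step 2: Five or more sign vectors at pairwise distance two are all neighbors of a single sign vector.* Fix one of them, $s$. Describe each of the others by the pair of coordinates where it differs from $s$. This gives at least four distinct pairs, any two of which intersect. Such pairs must share a coordinate. Reversing that coordinate of $s$ gives the common neighbor.

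*Step 3: Counting.* Split $S$ into two classes by the parity of the number of negative coordinates. By (4), distinct members of one class are at distance exactly two. By steps 1 and 2, each class has at most four members. This gives $|S|\le8$, as required for $K=4$.

Let $K=3$, and suppose $|S|\ge5$. Then both classes are nonempty, and the larger has at least three members. By (4), members of different classes are neighbors. Two distinct sign vectors have at most two common neighbors, so the smaller class has exactly one member. The larger class then consists of four neighbors of that member. This contradicts step 1. Hence $|S|\le4$. ∎
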